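# On primal-dual interior-point algorithms that take about $n^{1/3}$ steps on almost all constraint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic primal-dual algorithm for linear programs with $n$ variables and $m$ equations. For all constraint matrices outside a set of Gaussian measure $\exp(-n)$, it reduces the duality gap to $2^{-t}$ in $n^{1/3}t\log^{O(1)}(nt)$ iterations. The bound holds simultaneously for all right-hand sides and costs, even those chosen after seeing the matrix. We assume exact arithmetic and a given starting pair in the wide neighborhood of the central path, with components between $2^{-t}$ and $2^t$. We also assume that $\min\{m,n-m\}$ is at least about $n^{2/3}$ and that $\log t$ is at most a small power of $n$. In contrast, for $3\le m\le n/2$, a Gaussian matrix with high probability admits an instance with $t=O(\log n)$ on which the Mizuno-Todd-Ye predictor-corrector algorithm needs $\Omega(n^{1/2})$ iterations.

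**Key words:** Linear programming, interior point algorithms, weighted path following, probabilistic analysis.

## 1 Introduction

The subject of this paper is the number of Newton steps needed to solve

$$\text{(P)}\quad \min\ c^Tx,\ \ Ax=b,\ x\ge0,\qquad\qquad \text{(D)}\quad \max\ b^Ty,\ \ A^Ty+s=c,\ s\ge0,$$

where $A\in R^{m\times n}$ has rank $m$. Let $\mathcal F^0$ be the set of feasible pairs $(x,s)>0$ and let $e$ be the vector of ones. Products, quotients and functions of vectors are taken componentwise. A pair in $\mathcal F^0$ lies in $\mathcal N_2(\beta)$ or $\mathcal N_\infty(\beta)$ if $n\,xs/x^Ts-e$ has Euclidean or maximum norm at most $\beta$. It lies in the wide neighborhood $\mathcal N^-_\infty(\beta)$ if $xs\ge(1-\beta)(x^Ts/n)e$. It has *precision* $t$ if $x^Ts\le2^{-t}$.

Mizuno, Todd and Ye [15] proved that their predictor-corrector algorithm attains precision $t$ in $O(n^{1/2}t)$ iterations. They also showed that a step is far longer when the scaled null space of $A$ is uniformly random. That hypothesis cannot be used along a run, because the scaling depends on $A$. Their concluding section proposes to take $A$ Gaussian and to control how much the run distorts its distribution.

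Rigorous probabilistic analyses such as those of Ye [19], Anstreicher, Ji, Potra and Ye [1], and Dunagan, Spielman and Teng [7] bound the precision required, and keep a factor of at least $n^{1/2}$. For arbitrary data, Lee and Sidford [13] replace $n$ by the rank, up to logarithms. This leaves the exponent $1/2$ when $m=n/2$. Smaller exponents are known for special structures, such as unit-capacity flows (Mądry [14]) and quadratic problems with M-matrices (Vladu [18]). Jiang, Kyng and Zöcklein [11] use only logarithmically many long steps, but each is followed by about $n^2$ coordinate updates.

We show that randomness of $A$ alone lowers the exponent to $1/3$. Let $A$ have independent standard normal entries. An adversary who knows $A$ chooses $b$, $c$ and a pair

$$(x^0,s^0)\in\mathcal N_\infty^-(1/2),\qquad 2^{-t}e\le x^0,s^0\le2^te. \tag{1}$$

With probability at least $1-\exp(-n)$, our algorithm attains precision $t$ in $n^{1/3}t\log^{O(1)}(nt)$ iterations for every such choice (Theorem 1). Here $m$ and $t$ must satisfy (2) below. Outside that range the bounds of [13, 15] are already of this order. We know of no published bound for this model that improves on the worst-case exponent.

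The algorithm has to leave the narrow neighborhoods. For $3\le m\le n/2$ and suitable $t=O(\log n)$, the adversary can with high probability force $\Omega(n^{1/2})$ steps on any method whose steps stay in $\mathcal N_\infty(1/2)$ (Theorem 2).

The idea is as follows. We follow a weighted central path of total weight about $k$, reducing the gap by a fraction about $k^{-1/2}$ per step. A direction with an excessive component is rejected, and weights are then raised to protect against it. If the scaling were independent of $A$, a new rejection would have probability about $\exp(-k)$. Our directions are computed from rounded data, and the rounded data of a long stretch of iterations can be written with about $n$ bits. A union bound over *whole stretches* therefore leaves room for only about $n/k$ rejections in each. Balancing $k^{1/2}$ against $n/k$ gives $n^{1/3}$.

Several tools are borrowed. Leverage-score weights, a mixed norm and a damping exponent come from [13] and from van den Brand, Lee, Sidford and Song [3]. The hyperbolic cosine potential and lazy rounding are used as in [2, 5, 13], where rounding serves to make iterations cheap. Raising weights in response to congestion goes back to [4, 14]. Description-length arguments are familiar in adaptive data analysis [8].

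Section 2 introduces the direction and the weights. Section 3 gives the algorithm and its deterministic properties. Section 4 contains estimates for Gaussian matrices, which Section 5 uses to count rejections. Section 6 proves the lower bound, and Section 7 contains final comments.

## 2 Preliminaries

Let $t\ge1$, let $C_0$ be a large absolute constant, and put

$$\ell=\log(nt),\qquad \alpha=\ell^{-2},\qquad \eta=\ell^{-7},\qquad \gamma=\ell^{-C_0},\qquad k=n^{2/3}/\gamma .$$

In Sections 2 to 5 we assume that $n$ is sufficiently large and that

$$2k\le m\le n-2k,\qquad \ell^{C_0}\le n^{1/100}. \tag{2}$$

We write $a\lesssim a'$ for $a\le\ell^{O(1)}a'$. *The constants hidden in $O$, $\Omega$, $\Theta$ and $\lesssim$ do not depend on $C_0$ in these sections.* For $w\ge0$, let $\|f\|_w^2=\sum_iw_if_i^2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Given $\bar x,\bar s>0$ and $\rho\in R^n$, the direction $(u,v)$ is defined by the Newton system

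$$u/\bar x+v/\bar s=\rho,\qquad Au=0,\qquad v\in\operatorname{range}A^T. \tag{3}$$

Put $\xi=u/\bar x-v/\bar s$ and $\bar d=\bar x/\bar s$.

**Lemma 1**

a) $\|\xi\|^2_{\bar x\bar s}=\|\rho\|^2_{\bar x\bar s}=\|u\|^2_{1/\bar d}+\|v\|^2_{\bar d}$.

b) *For every $\beta\ge0$ and every $i$, $\ |\xi_i|\le|\rho_i|+2|v_i-\beta u_i|/\bar s_i$.*

c) *If $(x,s),(x',s')\in\mathcal F^0$, then $x_i'/x_i+s_i'/s_i\le(x^Ts+x'^Ts')/(x_is_i)$.*

*Proof.* Part (a) follows from $u^Tv=0$, and (c) from $(x'-x)^T(s'-s)=0$. For (b), use the identity $(1+\beta\bar d_i)\xi_i=(1-\beta\bar d_i)\rho_i-2(v_i-\beta u_i)/\bar s_i$. □

Our first weights favor the indices whose scaling is near the $m$th largest. For a vector $d>0$ and a number $\lambda>0$, define

$$\sigma(\lambda)=\frac d{d+\lambda},\qquad \tau(\lambda)=\sigma(\lambda)(1-\sigma(\lambda)),\qquad T(\lambda)=e^T\tau(\lambda),\qquad \pi(\lambda)=\frac{\tau(\lambda)}{T(\lambda)}.$$

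Changing $\lambda$ by a factor of at most 2 changes $\tau$ by a factor of at most 2. For real $j\in(0,n)$, let $\lambda_j$ solve $e^T\sigma(\lambda_j)=j$. Put $\lambda_-=\lambda_{m+k}$ and $\lambda_+=\lambda_{m-k}$, so that $\lambda_-<\lambda_+$, and let

$$h=h(d)=k\pi(\lambda_-)+k\pi(\lambda_+)+\sigma(\lambda_-)-\sigma(\lambda_+).$$

Then $e^Th=4k$, and

$$\sigma(\lambda_-)-\sigma(\lambda_+)=\int_{m-k}^{m+k}\pi(\lambda_j)\,dj=\Big(1-\frac{\lambda_-}{\lambda_+}\Big)\sigma(\lambda_-)(1-\sigma(\lambda_+)). \tag{4}$$

**Lemma 2**

a) *If $\lambda_-\le\lambda\le\lambda_+$, then $\pi(\lambda)\le8h$ and $\tau(\lambda)\le(2+4T(\lambda)/k)h$.*

b) *If $h_i<1/8$, then $d_i\le2\lambda_-$ or $d_i\ge\lambda_+/2$.*

c) *If $\log d$ moves with velocity $\zeta$, then*

$$|(\log\lambda_\pm)'|\le k^{-1/2}\|\zeta\|_h,\qquad \|(\log h)'\|_h\le\|\zeta\|_h,\qquad \|(\log h)'\|_\infty\le\|\zeta\|_\infty+6\|\zeta\|_h .$$

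*Proof.* If $\lambda_+\le2\lambda_-$, then $\pi(\lambda)\le4\pi(\lambda_-)\le4h/k$, and (a) and (b) follow. Otherwise (4) gives $\tau(\lambda)\le2h$. It also gives $h_i\ge1/8$ when $\lambda_-\le d_i\le\lambda_+$, which proves (b) and the first bound of (a) for these $i$. If $d_i<\lambda_-$, then, since $\lambda T(\lambda)$ is increasing,

$$\pi_i(\lambda)\le\frac{d_i}{\lambda T(\lambda)}\le\frac{d_i}{\lambda_-T(\lambda_-)}\le4\pi_i(\lambda_-).$$

The case $d_i>\lambda_+$ is symmetric.

For (c), fix $j$ and write $\pi=\pi(\lambda_j)$ and $\sigma=\sigma(\lambda_j)$. Differentiation gives $(\log\lambda_j)'=\pi^T\zeta$ and

$$(\log\pi)'=f-(\pi^Tf)e,\qquad\text{where } f=(1-2\sigma)(\zeta-(\pi^T\zeta)e).$$

Hence $|(\log\lambda_j)'|$ and $\|(\log\pi)'\|_\pi$ are at most $\|\zeta\|_\pi$, and $\|(\log\pi)'\|_\infty\le\|\zeta\|_\infty+2\|\zeta\|_\pi$. The first claim follows from $k\pi(\lambda_\pm)\le h$. By (4), $h$ is a fixed positive mixture of the vectors $\pi(\lambda_j)$. The second claim now follows from the Cauchy-Schwarz inequality, and the third from (a). □

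Our second weights protect a subspace $V\subset R^n$. Given $r>0$, $R=\operatorname{diag}(r)$ and a positive semidefinite $Q$, let

$$\Pi=I-(I+R^{1/2}QR^{1/2})^{-1},$$

and let $p=p(r,Q)$ be the diagonal of $\Pi$. Let $P$ be the orthogonal projection on $R^{1/2}V$. The *level* of $(r,Q,V)$ is the largest $\varepsilon\le1/4$ with $\Pi+I/n\succeq\varepsilon P$. Clearly $\varepsilon\ge1/n$.

**Lemma 3**

a) *If $\log r$ moves with velocity $\zeta$, then $\|(\log p)'\|_p\le\|\zeta\|_p$ and $\|(\log p)'\|_\infty\le\|\zeta\|_\infty+\|\zeta\|_p$. (Zero components of $p$ stay zero and are ignored.)*

b) *For $f\in V$, $\ r_if_i^2\le\varepsilon^{-1}(p_i+1/n)\|f\|_r^2$.*

c) *Suppose $\varepsilon<1/4$, and let $R^{1/2}f$ be a leading unit eigenvector of $P(\Pi+I/n)^{-1}P$. Then $f\in V$ and $f^T(Q+R^{-1}/n)^{-1}f\ge1/(2\varepsilon)$. Adding $\theta\varepsilon ff^T$ to $Q$, where $\theta>0$, increases $p$ by a vector $\Delta$ with $0\le\Delta\le4\theta(p+1/n)$ and $e^T\Delta\le\theta\varepsilon$.*

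*Proof.* a) We have $p'=(\operatorname{diag}(p)-\Pi\circ\Pi)\zeta$, where $\circ$ is the entrywise product. The matrix $\Pi\circ\Pi$ is positive semidefinite and nonnegative, with row sums at most $p_i$. It therefore lies between $0$ and $\operatorname{diag}(p)$, which gives the first bound. The second follows from $\sum_j\Pi_{ij}^2|\zeta_j|\le\sum_j|\Pi_{ij}|\sqrt{p_ip_j}\,|\zeta_j|\le p_i\|\zeta\|_p$.

b) Use $r_if_i^2\le P_{ii}\|f\|_r^2$.

c) Put $q=R^{1/2}f$ and $X=R^{1/2}QR^{1/2}$. Then $q^T(\Pi+I/n)^{-1}q=1/\varepsilon$, while $(\Pi+I/n)^{-1}\preceq I+(X+I/n)^{-1}$. This gives the first inequality. By the Sherman-Morrison formula, $\Pi$ increases by $\theta'(I-\Pi)qq^T(I-\Pi)$ with $0\le\theta'\le\theta\varepsilon$. Now use (b) and $(\Pi q)_i^2\le p_i$. □

## 3 A predictor-corrector algorithm with adaptive weights

Besides $(x,s)$, the algorithm keeps a clock $\vartheta$, a damped copy $\hat d$ of $d=x/s$, matrices $Q_1,Q_2$, and subspaces $V_1,V_2$. From now on $h$, $\lambda_\pm$, $\sigma(\cdot)$, $\tau(\cdot)$, $\pi(\cdot)$ and $T(\cdot)$ are computed from $\hat d$. Define

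$$\mu=\exp(-|\vartheta|)\frac{(x^0)^Ts^0}{k},\qquad \phi=\exp(-\max\{\vartheta,0\})\frac{x^0s^0}{\mu},$$

$$r_1=\frac{\exp(-10\ell\vartheta)}{1/\hat d+1/\lambda_-},\qquad r_2=\frac{\exp(-10\ell\vartheta)}{\hat d+\lambda_+},\qquad p_\nu=p(r_\nu,Q_\nu)\quad(\nu=1,2).$$

The actual weights, the target weights and the error are

$$w=xs/\mu,\qquad g=\phi+h+p_1+p_2,\qquad z=\log(w/g).$$

By (1), $\phi_i\ge e^T\phi/(2n)$. Also $e^T\phi\ge k$, with equality when $\vartheta\ge0$. While $\vartheta<0$, the vector $\mu\phi$ is constant and the other weights are being switched on. Afterwards the gap decreases. The factor $\exp(-10\ell\vartheta)$ makes old contributions to $Q_\nu$ fade.

We also keep rounded vectors $\bar x,\bar s,\bar z$. The components of $\log\bar x$, $\log\bar s$ and $\bar z$ are integer multiples of $\eta$. Each is set to the multiple nearest its true value at the start, and is reset in this way only when it differs from that value by more than $\eta$.

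Let $\delta=1/\lceil\sqrt k/(\eta^2\gamma)\rceil$. A *phase* consists of the iterations that begin with the same value of $\lfloor\vartheta\rfloor$.

**Algorithm 1** *Given $(x^0,s^0)$ satisfying (1), set $(x,s)=(x^0,s^0)$, $\hat d=d$, $Q_1=Q_2=0$ and $\vartheta=-\lceil3\log n\rceil$.*

*While $x^Ts>2^{-t}$ do*

*begin*

1. *If a phase is starting, set $V_1=V_2=\{0\}$ and $\Delta_0=\log(d/\hat d)$.*
2. *Update $\bar x,\bar s,\bar z$. Let $\varepsilon$ be the smaller of the levels of $(r_\nu,Q_\nu,V_\nu)$, $\nu=1,2$. Let $E$ be the power of 2 in $(\gamma^2\varepsilon\mu/2,\ \gamma^2\varepsilon\mu]$.*
3. *With $\psi=\sinh(\ell^4\bar z)$, let $\rho$ be the least-norm minimizer of $\psi^T\rho$ subject to*
$$\|\rho\|_*:=\max\{\|\rho\|_\infty,\ \|\rho\|_{\bar x\bar s}/\sqrt E\}\le1.$$
*Compute $u$, $v$ and $\xi$ from (3).*
4. *(rejection) If $\|\xi\|_\infty>1+\alpha/4$, enlarge $V_1$ by $v$ and $V_2$ by $u$, and skip steps 5 and 6.*
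5. *(reweighting) If $\varepsilon<1/4$, take a $\nu$ with level $\varepsilon$ and add $\eta^2\gamma\varepsilon ff^T$ to $Q_\nu$, with $f$ as in Lemma 3(c).*
   *(predictor) Otherwise add $\delta$ to $\vartheta$ and $\delta\Delta_0$ to $\log\hat d$.*
6. *(corrector) Add $\eta(u,v)$ to $(x,s)$. Add $1-\alpha$ times the resulting change of $\log d$ to $\log\hat d$.*

*end.*

An iteration solves one Newton system. It also uses a bounded number of matrix products, inversions and symmetric eigenvalue problems of order $n$, and three monotone scalar equations (for $\lambda_\pm$ and the multiplier in step 3). We regard these operations as exact.

For the analysis, we stop a run if one of its phases reaches $\lfloor\sqrt n\rfloor$ iterations. The proof of Theorem 1 will show that this does not happen for the matrices covered there. The next two lemmas hold for every $A$.

**Lemma 4**

a) *Every iterate lies in $\mathcal N_\infty^-(10/11)$ and satisfies $\|z\|_\infty=O(\ell^{-3})$, $\|\log(d/\hat d)\|_\infty=O(1/\ell)$ and $x^Ts=\Theta(\mu e^T\phi)$.*

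b) *Within a phase, the components of $d$ and of $\exp(10\ell\vartheta)r_\nu$ vary by factors of at most $n^3$.*

c) *An iteration changes $\log x$, $\log s$ and $z$ by $O(\eta)$ in $\|\cdot\|_\infty$ and by $O(\eta\gamma)$ in $\|\cdot\|_w$. Each change of $\log\hat d$ is $O(\eta\gamma)$ in $\|\cdot\|_h$.*

*Proof.* We show by induction that $\Phi=\sum_i\cosh(\ell^4z_i)\le2n^6$. This implies the bound on $z$. It holds initially, since then $w=\phi\ge kn^2/2$ and $g-\phi\le4k$. Suppose it has held up to the current iterate.

Since $p_\nu\le e$, the gap is $O(n/k)\mu e^T\phi$, while $x_is_i=\Omega(\mu e^T\phi/n)$. By Lemma 1(c), $d$ varies by a factor $O(n^{8/3})$ within a phase. During a phase,

$$\log(d/\hat d)=(1-\theta)\Delta_0+\alpha\log(d/d^{\rm start}),$$

where $\theta\in[0,1]$ is the elapsed clock time. At the end of a phase $\theta=1$, so this vector is always $O(\alpha\log n)=O(1/\ell)$. The numbers $\lambda_\pm$ are monotone and homogeneous in $\hat d$, and (b) follows.

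An increment of $Q_\nu$ contributes at most 1 to $\operatorname{tr}(R_\nu Q_\nu)$ when it is made. It contributes at most $n^{3(j+1)-10(j-1)}$ in the $j$th subsequent phase. The increments with $j\ge2$ thus contribute at most 1 in total, and the others have total rank at most $2\sqrt n$. Hence $e^Tp_\nu\le2\sqrt n+1$. It follows that $e^Tg\le(5+o(1))e^T\phi$, which gives the rest of (a).

Now let $\log\hat d$ move with velocity $\zeta$. By Lemma 2(c), $|(\log r_\nu)'|\le|\zeta|+k^{-1/2}\|\zeta\|_h$ componentwise. Since $(e^Tp_\nu/k)^{1/2}=o(\alpha)$, Lemmas 2(c) and 3(a) and the Cauchy-Schwarz inequality give

$$\|(\log g)'\|_g\le(1+o(\alpha))\|\zeta\|_{g-\phi},\qquad \|(\log g)'\|_\infty\le\|\zeta\|_\infty+6\|\zeta\|_{g-\phi}. \tag{5}$$

We integrate these bounds along the changes made in the next iteration. By continuity and the estimates below, $g$ remains $(1+O(\ell^{-3}))\bar x\bar s/\mu$ throughout. Note that the second term in $\|\cdot\|_*$ is $\Theta(\|\cdot\|_g/(\gamma\sqrt\varepsilon))$.

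A reweighting changes $z$ by $O(\eta^2)$ in $\|\cdot\|_*$, by Lemma 3(c). In a predictor step $\varepsilon=1/4$, and $z=\log(xs)-\log(\mu g)$ changes for three reasons:

- Terms of $\mu g$ with total $O(\mu k)$ are multiplied by $\exp(\pm\delta)$.
- The vector $\log\hat d$ changes by at most $\delta$ in each component.
- The clock subtracts $10\ell\delta$ from $\log r_\nu$.

By (5) and Lemma 3(a), each effect is $O(\delta\sqrt k)=O(\eta^2\gamma)$ in both $\|\cdot\|_g$ and $\|\cdot\|_\infty$. So the change is again $O(\eta^2)$ in $\|\cdot\|_*$.

In the corrector step, $\|\rho\|_*\le1$ and $\|\xi\|_*\le1+\alpha/4$ by Lemma 1(a). Since $u/\bar x=(\rho+\xi)/2$ and $v/\bar s=(\rho-\xi)/2$, the new pair is positive. The changes of $\log w$ and $\log d$ are $\eta\rho$ and $\eta\xi$, up to errors $O(\eta^2)$ in $\|\cdot\|_*$. By (5), $\log g$ changes by at most $(1-\alpha)(1+\alpha/4+o(\alpha))\eta$ in this norm. The total change $\Delta z$ therefore satisfies

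$$\|\Delta z-\eta\rho\|_*\le(1-\alpha/2)\eta .$$

These estimates also prove (c).

Finally, let $\Psi=-\psi^T\rho$, which is the dual norm of $\psi$. The mean value theorem gives $\Delta\Phi=\ell^4\tilde\psi^T\Delta z$ with $|\tilde\psi-\psi|=O(\ell^{-3})(|\psi|+1)$. Hence

$$\Delta\Phi\le\ell^4\eta\big(-\alpha\Psi/2+O(\ell^{-3})(\Psi+n)\big).$$

So $\Phi$ never grows by more than $n$, and it does not grow if $\Psi\ge n$. Since $w\le n^4$ and $\varepsilon\ge1/n$, we have $\Psi\ge\|\psi\|_\infty/n^3$. Thus $\Phi\ge n^6$ implies $\Psi\ge n$, and the induction is complete. □

**Lemma 5** *A phase with $J$ rejections has $\lesssim J/\gamma$ reweightings.*

*Proof.* Fix $\nu$, and let $R^0$ be the value of $R_\nu$ at the start of the phase. Let $W$ be $W_0=n^{-4}(R^0)^{-1}$ plus the increments of $Q_\nu$ made so far in the phase. By Lemma 4(b), $W\preceq Q_\nu+R_\nu^{-1}/n$. By Lemma 3(c), each increment therefore multiplies $\det W$ by at least $1+\eta^2\gamma/2$.

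On the other hand, $W-W_0$ has rank at most $J$, and $\operatorname{tr}(W_0^{-1}(W-W_0))\le\exp(O(\ell))$ by Lemma 4(b). So $\log\det W$ grows by $O(J\ell)$ in total. □

## 4 Estimates for Gaussian matrices

Put

$$H=n\ell^2,\qquad K=\lceil\ell H/k\rceil,\qquad N=K\lceil\ell^2\rceil .$$

Then $N\lesssim\gamma n^{1/3}$, $N^2\ell=o(H)$ and $H\le Nk$. Let $\kappa$ be a number in $[k,n]$. We use the following terms.

- An event is *overwhelming* if it fails with probability at most $n^{O(1)}\exp(-H)$.
- A rank is *small* if it is $O(N/\ell)$. We write $X\equiv X'$ if $X-X'$ has small rank.
- $X$ is *essentially bounded* if $X\equiv X'$ with $\|X'\|\lesssim1$. It suffices that $\|X'\|_F^2\lesssim N$, since the $N/\ell$ largest singular values may be discarded.
- $X$ is *tame* if $X\equiv X'$ with $\|X'\|\lesssim\kappa^{-1/2}$ and $\|X'\|_F\lesssim1$.

Let $G$ have independent standard normal entries. We need three standard facts.

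**(G1)** (Concentration [12].) If a set of matrices has probability at least $1/2$, then $G$ is within Frobenius distance $\sqrt{2a}$ of it with probability at least $1-\exp(-a)$. A 1-Lipschitz function of $G$ is within $\sqrt{2a}$ of its mean with probability at least $1-2\exp(-a)$. Taking $a=H$ and discarding $K$ singular values, we see that overwhelmingly $G\equiv G_0+G_1$, with $G_0$ in the set and $\|G_1\|^2\le2H/K=o(k)$.

**(G2)** (Chevet and Gordon [10, 12].) For fixed $X$ and $Y$, $\mathrm E\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|$. If $\|X\|\le1$ and $G$ has $q$ columns, then $\mathrm E\min_{\|f\|=1}\|XGf\|\ge\|X\|_F-1-\sqrt q$.

**(G3)** (Hanson and Wright; see [16].) A quadratic form with matrix $M$ in independent standard normal variables is within $O(\|M\|_F\sqrt a+\|M\|a)$ of its mean with probability at least $1-2\exp(-a)$.

The first lemma adapts an argument of Szarek [17] for square matrices.

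**Lemma 6** *Let $G$ be $(n'+q)\times n'$, with $n'\le n$ and $q\ge k/4$. Overwhelmingly, for all $K\le j\le n'$, the $j$th smallest eigenvalue of $G^TG$ is $\Omega((q+j)^2/(q+n'))$.*

*Proof.* The ordered eigenvalues $\theta_1\le\dots\le\theta_{n'}$ have density [9]

$$\frac1{Z(n',q)}\prod_i\theta_i^{(q-1)/2}\exp(-\theta_i/2)\prod_{i<i'}(\theta_{i'}-\theta_i),\qquad Z(n',q)=2^{n'(n'+q)/2}\prod_{i=1}^{n'}\frac{\Gamma(\frac i2)\Gamma(\frac{q+i}2)}{\Gamma(\frac12)}.$$

Bound $\theta_{i'}-\theta_i$ by $\theta_{i'}$ when $i\le j<i'$, and integrate the two groups of variables separately. This gives

$$\Pr(\theta_j\le\theta)\le\theta^{j(q+j)/2}\frac{Z(n'-j,q+2j)}{Z(n',q)}=\frac{(\theta/2)^{j(q+j)/2}\,\Gamma(\frac12)^j}{\prod_{i=1}^{2j}\Gamma(\frac{q+i}2)}\prod_{i=1}^j\frac{\Gamma(\frac{q+n'+i}2)}{\Gamma(\frac{n'-j+i}2)}.$$

Each quotient in the last product is at most $(q+n')^{(q+j)/2}$. By log-convexity and Stirling's formula, the product of $2j$ factors is at least $\Omega(q+j)^{j(q+j)}$. So the probability is at most $O(\theta(q+n')/(q+j)^2)^{j(q+j)/2}$. For $\theta$ a small constant times $(q+j)^2/(q+n')$, this is at most $\exp(-Kq)\le\exp(-H)$. □

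The next lemma says that a scaled Gaussian matrix is well conditioned outside a small subspace.

**Lemma 7** *Let $A$ be standard Gaussian and $\kappa\le2m$. Fix $d\ge0$ and $\omega\in[0,1]^n$ with*

$$\sum_i\frac{d_i}{1+d_i}\ge m+\frac\kappa4,\qquad \sum_i\frac{d_i}{(1+d_i)^2}=O(\kappa),\qquad \omega d=0,\qquad e^T\omega=O(\kappa).$$

*Let $M=A\operatorname{diag}(d)A^T$. Overwhelmingly, $M^{-1/2}$ is tame and $\operatorname{diag}(\sqrt\omega)A^TM^{-1/2}$ is essentially bounded.*

*Proof.* By (G2), Markov's inequality and (G1), we have the following.

$(*)$ If $X$ is tame and independent of $G$, and $\omega'$ is a fixed vector with components in $[0,1]$ and sum $O(\kappa)$, then overwhelmingly $\operatorname{diag}(\sqrt{\omega'})GX$ is essentially bounded.

The columns of $A$ with $\omega_i>0$ are independent of $M$, so it suffices to prove the first claim.

The hypotheses give $\sum_{d_i\le1}d_i+\sum_{d_i>1}1/d_i=O(\kappa)$. Choose $B\subset\{i:d_i>1\}$ as large as possible subject to $q:=m-|B|\ge\kappa/4$. Then $q=\Theta(\kappa)$. On the complement $B^c$ we can choose $0\le d'\le\min\{d,1\}$ with sum $q+\kappa/4$. Let the columns of $Z$ be an orthonormal basis of $\ker A_B^T$, and put

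$$X=A_B(A_B^TA_B)^{-1}\operatorname{diag}(d_B)^{-1/2},\qquad W=\operatorname{diag}(\sqrt{d'})A_{B^c}^T,\qquad Y=WZ .$$

Almost surely $Y$ has full column rank. Let $Y^+$ be its pseudoinverse. For $y\in R^m$, let $f=\operatorname{diag}(d_B)^{1/2}A_B^Ty$ and $f'=Wy$. Then $y-Xf\in\operatorname{range}Z$, and so

$$y=Xf+ZY^+(f'-WXf),\qquad \|f\|^2+\|f'\|^2\le y^TMy .$$

Hence $M^{-1/2}$ is $[\,X-ZY^+WX,\ ZY^+\,]$ times a matrix of norm at most 1. If $X$ is tame, $(*)$ shows that $WX$ is essentially bounded. It remains to show that $X$ and $Y^+$ are tame.

Given $A_B$, the matrix $Y$ has the form $\operatorname{diag}(\sqrt{d'})G$ with $q$ columns. By (G2) and (G1), its least singular value is $\Omega(\sqrt\kappa)$ with probability at least $1/2$. By (G1) again, overwhelmingly all but $K$ of its singular values are $\Omega(\sqrt\kappa)$. Since $q=O(\kappa)$, $Y^+$ is tame.

Sort $B$ by increasing $d_i$ and cut it into blocks $B_0,B_1,\ldots$ of sizes $q,2q,4q,\ldots$, the last possibly shorter. On $B_a$ we have $1/d_i=O(2^{-a})$. By the Schur complement formula, the $B_a$ block of $(A_B^TA_B)^{-1}$ is distributed as $(G^TG)^{-1}$, where $G$ is $(|B_a|+q)\times|B_a|$. By Lemma 6, for $j\ge K$, the $j$th largest squared singular value of the columns $B_a$ of $X$ is $O(q/(q+j)^2)$. These bounds are $O(1/\kappa)$ and have sum $O(1)$. There are $O(\ell)$ blocks, and a rank $O(\ell K)$ is small. So $X$ is tame. □

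The last lemma handles vectors that depend on $G$ through a linear equation.

**Lemma 8** *Let $G$ have at most $n$ rows and at most $N$ columns. For $j=1,\ldots,N$, fix a subspace $\mathcal Y_j$ of dimension at most $N+1$, and a positive semidefinite $B_j$ with $\|B_j\|\lesssim1/\kappa$ and $\beta_j:=\operatorname{tr}B_j\lesssim1$. Overwhelmingly, the following holds for all vectors $y^j,u^j$. If*

$$y^j-B_jGu^j\in\mathcal Y_j,\qquad \|y^j\|^2\lesssim1/\kappa,$$

*and $U=[u^1,\ldots,u^N]$ is essentially bounded with $\|U\|\le n^3$, then $\sqrt{\kappa/k}\,F$ is essentially bounded, where $F$ has columns $G^Ty^j-\beta_ju^j$.*

*Proof.* There is an orthogonal projection $P\equiv I$ with $\|PU\|\lesssim1$. It suffices to prove

$$\operatorname{tr}(Z^TPF)\lesssim N\sqrt{k/\kappa}\qquad\text{whenever }\|Z\|\le1. \tag{6}$$

Indeed, (6) bounds the sum of the singular values of $PF$, so all but $N/\ell$ of them are $\lesssim\sqrt{k/\kappa}$.

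First fix a triple $(P,W,Z)$, where $P$ is an orthogonal projection, $W=PW$, $\|W\|\lesssim1$ and $\|Z\|\le1$. Write $W_j,Z_j$ for the columns. The matrices $G_1=GP$ and $G_2=G(I-P)$ are independent. Condition on $G_2$, and put $\mathcal Y_j'=\mathcal Y_j+\operatorname{range}(B_jG_2)$. Note that $\|B_j\|_F^2\lesssim1/\kappa$. The following three bounds hold with probability $1-O(\exp(-2H))$.

(i) $\sum_j\|B_jG_1W_j\|^2\lesssim N/\kappa$. The mean has this order, and the square root of the sum has Lipschitz constant $\lesssim1/\kappa$. Use (G1) and $H\le N\kappa$.

(ii) $\sum_jZ_j^T(G_1^TB_jG_1-\beta_jP)W_j\lesssim\sqrt{NH/\kappa}+H/\kappa$. This is a centered quadratic form in $G$, with matrix $(PZ\otimes I)\operatorname{diag}(B_1,\ldots,B_N)(W^T\otimes I)$. That matrix has norm $\lesssim1/\kappa$ and squared Frobenius norm $\lesssim N/\kappa$. Use (G3).

(iii) $\sum_jZ_j^TG_1^T\tilde y^j\le O(\sqrt H)(\sum_j\|\tilde y^j\|^2)^{1/2}$ for all $\tilde y^j\in\mathcal Y_j'$. The left side is the inner product of $G_1$ with $[\tilde y^1,\ldots,\tilde y^N]Z^TP$. These matrices lie in a fixed space of dimension $O(N^2)$, and the projection of $G_1$ on that space has norm $O(\sqrt H)$.

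An $n^{-10}$-net of the triples has $\exp(O(N^2\ell))$ elements. So overwhelmingly (i) to (iii) hold on the whole net, and $\|G\|\le n$.

Now take any $y^j$, $u^j$ and $Z$, and replace $(P,PU,Z)$ by the nearest net point, which we call $(P,W,Z)$. This changes the left side of (6) by $o(1)$, and $\|PU-W\|=O(n^{-7})$. Put $\tilde y^j=y^j-B_jG_1u^j$. Then $\tilde y^j\in\mathcal Y_j'$, and $\sum_j\|\tilde y^j\|^2\lesssim N/\kappa$ by (i). The $j$th column of $PF$ is

$$G_1^T\tilde y^j+(G_1^TB_jG_1-\beta_jP)Pu^j .$$

Thus (ii), (iii) and $H\le Nk$ give (6). □

## 5 Behavior on almost all matrices

A *window* is a set of at most $\sqrt k/\gamma$ consecutive iterations of one phase. Our aim is to show that no window contains $2N$ rejections.

At a rejection, choose $i$ with $|\xi_i|>1+\alpha/4$. By Lemma 1(a), $w_i=O(\gamma^2)$, so $h_i<1/8$. By Lemma 2(b), $\hat d_i\le2\lambda_-$ or $\hat d_i\ge\lambda_+/2$. Call the rejection *dual* in the first case and *primal* in the second.

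Exchanging $x$ with $s$, $\ker A$ with $\operatorname{range}A^T$, and $m$ with $n-m$ preserves the algorithm and exchanges the two types. Both subspaces are uniformly distributed when $A$ is Gaussian. It therefore suffices to exclude $N$ dual rejections in a window.

The *record* of $N$ dual rejections in one window is the list, in chronological order,

$$(\bar x^j,\bar s^j,\bar z^j,E_j,i_j),\qquad j=1,\ldots,N .$$

Let $\mathcal R$ be the set of records that occur for some $A$, $b$, $c$ and some start satisfying (1). This set is not random.

Given a record, put $\sigma^j=\bar d^j/(1+\bar d^j)$. In analyzing it we multiply the primal quantities by a positive scalar and the dual ones by its reciprocal, so that $e^T\sigma^1=m+k/2$. The scalar depends only on the record. Let

$$\kappa=k+\sum_i\sigma_i^1(1-\sigma_i^1),\qquad S=\{i_1,\ldots,i_N\},$$

and let $\sigma^{\max},\sigma^{\min}$ be the componentwise maximum and minimum of the $\sigma^j$. By (2), $\kappa\le2\min\{m,n-m\}$. Doubling or halving $\bar d^1$ changes each $\sigma_i^1$ by at least $\sigma_i^1(1-\sigma_i^1)/2$, so

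$$\sum_i\frac{2\sigma_i^1}{1+\sigma_i^1}\ge m+\frac\kappa2,\qquad \sum_i\frac{\sigma_i^1}{2-\sigma_i^1}\le m+k-\frac\kappa2 . \tag{7}$$

Both summands are 2-Lipschitz functions of $\sigma_i^1$.

**Lemma 9**

a) $|\mathcal R|\le\exp(O(n\ell))$.

b) *Every record satisfies $e^T(\sigma^{\max}-\sigma^{\min})=o(\kappa)$.*

c) *At each of its $N$ rejections, $\lambda_-\le2$, $\lambda_+\ge1/2$ and $T(2)=O(\kappa)$. If $\kappa\ge5k$, then also $\lambda_+\le2$.*

*Proof.* a) In the original units, Lemmas 1(c) and 4(a) give $x,s\le O(n2^t)$ and $xs\ge2^{-t}/(11n)$. So the components of $\log x$ and $\log s$ are $O(t+\ell)$ in absolute value, as is $\log E_j$. Hence there are $\exp(O(n\ell))$ choices for $(\bar x^1,\bar s^1,\bar z^1)$ together with all the $E_j$ and $i_j$.

Since $w_i=\Omega(k/n)$, we have $\|f\|_1=O(n/\sqrt k)\|f\|_w$. By Lemma 4(c), the total $\ell_1$-variation of $\log x$, $\log s$ and $z$ in a window is $O(n\eta)$. A component moves by at least $\eta/2$ between two resets, and a reset has size $O(\eta)$. The later rounded vectors are therefore obtained from the first by $O(n)$ moves of size $\pm\eta$. Each move is specified by a component, a sign and an index $j$.

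b), c) Follow $\log\hat d$ along its polygonal path from the first of the rejections. Initially $\|\sigma(1)-\sigma^1\|_1=O(\kappa/\ell)$, by Lemma 4(a). As long as this distance is at most $\kappa/20$, we have $T(1)=O(\kappa)$, and (7) gives

$$e^T\sigma(1/2)\ge m+0.4\kappa,\qquad e^T\sigma(2)\le m+k-0.4\kappa .$$

These inequalities imply the bounds in (c). In particular $[\lambda_-,\lambda_+]$ meets $[1/2,2]$, so $\tau(1)=O(\kappa/k)h$ by Lemma 2(a). If $\log\hat d$ has velocity $\zeta$, then

$$\|\sigma(1)'\|_1\le T(1)^{1/2}\|\zeta\|_{\tau(1)}=O(\kappa/\sqrt k)\|\zeta\|_h .$$

By Lemma 4(c), the total variation of $\sigma(1)$ in the window is $O(\eta\kappa)$. So the distance never reaches $\kappa/20$, which proves (c).

At the $j$th rejection, $|\sigma^j-\sigma(1)|=O(\tau(1)/\ell)$. Each $\tau_i(1)$ is at most its initial value plus the variation of $\sigma_i(1)$. Summing over $i$ gives (b). □

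A record determines the vectors $\rho^j$. For *any* $A$, whether or not it produces this record, (3) then determines $N$ directions. Let $(u^j,v^j)$ be the $j$th direction divided by $\sqrt{E_j}$. By Lemma 1(a),

$$\|u^j\|_{1/\bar d^j}^2+\|v^j\|_{\bar d^j}^2\le1. \tag{8}$$

**Lemma 10** *Fix a record in $\mathcal R$, and let $A$ be standard Gaussian. Overwhelmingly there are numbers $0\le\beta_j\lesssim1$, all zero if $\kappa<5k$, such that the three matrices with $j$th columns*

$$\sqrt{\sigma^{\max}}\,v^j,\qquad \beta_j\sqrt{1-\sigma^{\min}}\,u^j,\qquad \sqrt{\kappa/k}\,(v^j-\beta_ju^j)_S \tag{9}$$

*are essentially bounded.*

*Proof.* Write $v^j=A^Ty^j$, and let $J=S\cup\{i:\sigma_i^{\max}>2\sigma_i^{\min}\}$. Define $d_i=2\min_j\bar d_i^j$ off $J$ and $d_i=0$ on $J$. Define $\omega_i=1$ on $S$, $\omega_i=\sigma_i^{\max}$ on $J\setminus S$, and $\omega_i=0$ off $J$. By Lemma 9(b), $e^T\omega=o(\kappa)$. By the same lemma and (7), the hypotheses of Lemma 7 hold. Let $M$ be as there.

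By (8), $\|M^{1/2}y^j\|^2\le2$. Off $J$ we have $\sigma^{\max}\le d$, so these rows of the first matrix in (9) have squared Frobenius norm at most $2N$. For the rows in $J$, write

$$\sqrt\omega\,v^j=\big(\operatorname{diag}(\sqrt\omega)A^TM^{-1/2}\big)M^{1/2}y^j .$$

Lemma 7 now shows that the first matrix in (9) and $[v_S^1,\ldots,v_S^N]$ are essentially bounded. This settles the case $\kappa<5k$.

Suppose $\kappa\ge5k$. The directions depend on $A$ only through $\ker A$, which is distributed as the row space of an $(n-m)\times n$ Gaussian matrix. The second inequality in (7) gives

$$\sum_i\frac{2(1-\sigma_i^1)}{2-\sigma_i^1}\ge n-m+0.3\kappa .$$

So we may repeat the argument with $u$, $1/\bar d$ and $1-\sigma$ in place of $v$, $\bar d$ and $\sigma$. It shows that $U=[u_S^1,\ldots,u_S^N]$ is essentially bounded, as is the second matrix in (9) for any $\beta_j\lesssim1$. Also $\bar d^j_{i_j}\le5$ by Lemma 9(c), so (8) and Lemma 4(b) give $\|U\|\le n^3$.

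It remains to treat the third matrix. Since $M^{-1/2}$ is tame, $M$ has a spectral projection $P\equiv I$ with $\|PM^{-1}P\|\lesssim1/\kappa$ and $\operatorname{tr}(PM^{-1}P)\lesssim1$. It does not depend on $A_S$. Condition on the columns outside $S$ and on $(I-P)A_S$. Then $G=PA_S$ is standard Gaussian, viewed as a matrix with columns in $\operatorname{range}P$.

Let $a_i$ be the columns of $A$, and put $M_j=\sum_{i\notin S}\bar d_i^ja_ia_i^T\succeq M/2$. Eliminating the components of $u^j$ outside $S$ from (3) gives

$$M_jy^j=\sum_{i\notin S}a_i\bar x_i^j\rho_i^j/\sqrt{E_j}+(I-P)A_Su_S^j+Gu_S^j .$$

Put $B_j=PM_j^{-1}P\preceq2PM^{-1}P$ and $\beta_j=\operatorname{tr}B_j$. The last display shows that $Py^j-B_jGu_S^j$ lies in a fixed subspace of dimension at most $N+1$. Moreover $\|Py^j\|^2\le2\|PM^{-1}P\|\lesssim1/\kappa$. So Lemma 8 applies to $Py^j$ and $u_S^j$. Finally, $v_S^j=G^TPy^j+A_S^T(I-P)y^j$, and the last terms form a matrix of small rank. □

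We next show that the conclusion of Lemma 10 is incompatible with the record actually occurring. Some rejected direction would have to be close to a combination of earlier ones, and the weights already protect against those.

**Lemma 11** *With probability at least $1-\exp(-n)$, a standard Gaussian $A$ has the following property. For all $b$, $c$ and all starts satisfying (1), every window contains fewer than $2N$ rejections.*

*Proof.* By Lemma 9(a), the conclusion of Lemma 10 holds for all records in $\mathcal R$, and for their primal analogues, except with probability $\exp(O(n\ell)-H)\le\exp(-n)$. Fix such an $A$, and suppose that a run produces a record of $N$ dual rejections.

Consider the $j$th rejection. With $i=i_j$, put $\chi_j=\gamma\bar s_i^j/\sqrt{E_j}$. Then $\chi_j^2=\Theta(w_i/(\varepsilon\hat d_i))$. Since $\hat d_i\le2\lambda_-\le4$, we have

$$h_i\ge k\pi_i(\lambda_-)\ge\frac{k\hat d_i}{9\lambda_-T(\lambda_-)}\ge\frac{k\hat d_i}{18\,T(2)} .$$

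Hence $\chi_j^2=\Omega(k/\kappa)$. Since $w_i\ge1/n$, also $\chi_j^2=\Omega(1/(n\bar d_i^j))$. Lemma 1(b) and the rejection test give

$$|v_i^j-\beta_ju_i^j|\ge\frac{\alpha}{8\gamma}\chi_j . \tag{10}$$

Apart from the scalar clock factor, $r_1=O(\sigma^j)$ and $(r_1)_i\ge\hat d_i/3$. If $\kappa\ge5k$, then likewise $r_2=O(1-\sigma^j)$ and $(r_2)_i\ge1/6$. So Lemma 3(b) gives

$$|f_i|=O(\chi_j)\|f\|_{\sigma^j}\quad(f\in V_1),\qquad |f_i|=O(\chi_j)\|f\|_{1-\sigma^j}\quad(f\in V_2,\ \kappa\ge5k). \tag{11}$$

Stack the three matrices of (9) into one matrix $X$. In doing so, for each row $i\in S$ of the third matrix, replace the factor $\sqrt{\kappa/k}$ by $\max\{1/\chi_j:i_j=i\}$. The new factor is $O(\sqrt{\kappa/k})$, so $X$ is essentially bounded. By (8), Lemma 4(b) and the second lower bound on $\chi_j$, its entries are $\lesssim n^2$. Thus $\|X\|\le n^4$.

The product of the $N$ singular values of $X$ is therefore at most $\ell^{O(N)}n^{O(N/\ell)}=\ell^{O(N)}$. It equals the product of the distances from each column to the span of the preceding ones. So there are an index $j$ and coefficients $\theta_l$ such that the columns satisfy $\|X_j-\sum_{l<j}\theta_lX_l\|\lesssim1$.

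Put $f=\sum_{l<j}\theta_lv^l$ and $f'=\sum_{l<j}\theta_l\beta_lu^l$. At the $j$th rejection, $f\in V_1$ and $f'\in V_2$. If $\kappa<5k$, then $f'=0$. The first two blocks of $X$, together with (8), give $\|f\|_{\sigma^j}\lesssim1$ and $\|f'\|_{1-\sigma^j}\lesssim1$. With $i=i_j$, (11) yields $|f_i|+|f_i'|\lesssim\chi_j$. The third block gives

$$|v_i^j-\beta_ju_i^j-f_i+f_i'|\lesssim\chi_j .$$

Comparing with (10), we obtain $\ell^{C_0}=1/\gamma\lesssim1$. This is false when $C_0$ is large enough. □

The main result now follows.

**Theorem 1** *There are absolute constants $C_0$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $m$ and $t\ge1$ satisfy (2), and let $A\in R^{m\times n}$ have independent standard normal entries. With probability at least $1-\exp(-n)$, for every $b$, $c$ and every $(x^0,s^0)$ satisfying (1), Algorithm 1 attains precision $t$ in at most*

$$n^{1/3}\,t\,\log^C(nt)$$

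*iterations. All its iterates lie in $\mathcal N_\infty^-(10/11)$.*

*Proof.* Take $A$ as in Lemma 11, and consider a phase with $L$ iterations, possibly cut short by our stopping convention. Dividing it into windows shows that it has $O(N(1+L\gamma/\sqrt k))$ rejections. By Lemma 5, the number of rejections and reweightings together is

$$\lesssim N/\gamma+LN/\sqrt k\lesssim n^{1/3}+\gamma L .$$

There are at most $1/\delta\lesssim n^{1/3}\gamma^{-3/2}$ predictor steps. For $C_0$ large, the term proportional to $L$ is at most $L/2$, and we get $L\le n^{1/3}\gamma^{-5/2}$. By (2) this is less than $\lfloor\sqrt n\rfloor$, so the run is never cut short. By (1) and Lemma 4(a), precision $t$ is attained within $O(t+\log n)$ phases. □

## 6 Algorithms in narrower neighborhoods

We now show that a random matrix does not help the classical methods in this model. Redundant constraints will press the central path against the boundary, as in the construction of Deza, Nematollahi and Terlaky [6].

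**Theorem 2** *Let $3\le m\le n/2$ and let $A$ be standard Gaussian. With probability tending to one as $n\to\infty$, there are $b$, $c$ and a central pair satisfying (1), with $t=O(\log n)$, such that every polygonal path in $\mathcal N_\infty(1/2)$ from this pair to precision $t$ has $\Omega(\sqrt n)$ segments.*

*Proof.* Let $B=\{1,\ldots,m-2\}$, and let $e_1,e_2$ be an orthonormal basis of the plane $\ker A_B^T$. A hat denotes projection on this plane. For $i\notin B$, put $\nu_i=\hat a_i/\|\hat a_i\|$. These vectors are independent and uniform on the unit circle.

With probability tending to one, $\|A\|$, $\|A_B^+\|$ and all $1/\|\hat a_i\|$ are at most $n$, and each of $\lceil\sqrt n\rceil$ equal arcs of the circle contains some $\nu_i$. Let $J_1$ contain one index for each arc. Let $J_2$ consist of the other indices with $\nu_i$ within $60^\circ$ of $e_1$. With probability tending to one, $|J_2|=\Theta(n)$. Let $J_3$ be the remaining indices outside $B$. Define

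$$b=e_2+n^8A_Be,\qquad c_B=0,\qquad c_i/\|\hat a_i\|=1,\ 3,\ n\quad\text{on }J_1,\ J_2,\ J_3\text{ respectively}.$$

For dual feasible $(y,s)$ and $i\notin B$, the number $\tilde s_i=s_i/\|\hat a_i\|$ differs from $c_i/\|\hat a_i\|-\nu_i^T\hat y$ by at most $n^3\|s_B\|_1$. The constraints in $J_1$ therefore give

$$\|\hat y\|\le(1+O(1/n))(1+n^3\|s_B\|_1),\qquad b^Ty=e_2^T\hat y-n^8\|s_B\|_1\le2-n^8\|s_B\|_1/2 .$$

Thus (D) has bounded level sets. It is also strictly feasible, so the central path exists.

In this proof let $\mu=x^Ts/n$. If $\mu\le1$, then $0\le c^Tx\le n+b^Ty$, so $\|s_B\|_1=O(n^{-7})$ and $c^Tx\le n+2$. It follows that $\|\hat y\|\le1+O(1/n)$, and that $x$ and $s$ are polynomially bounded. We start at the central pair with $\mu=1$. It satisfies (1) for some $t=O(\log n)$, which we take at least $\log_2n$.

Consider any pair in $\mathcal N_\infty(1/2)$ with $\mu\le1$, and put $w=xs/\mu\in[1/2,3/2]^n$. Projecting $Ax=b$ on the plane gives

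$$\sum_{i\notin B}w_i\nu_i/\tilde s_i=e_2/\mu .$$

The terms in $J_3$ sum to $O(1)$. Those in $J_2$ sum to a vector of length $\Theta(n)$ within $60^\circ$ of $e_1$. So the sum $f$ of the terms in $J_1$ has length $\Omega(n)$.

Suppose $\|\hat y\|=1-\Delta$ with $\Delta\ge1/n$. For $i\in J_1$ we have $\tilde s_i=\Omega(\Delta+\theta_i^2)$, where $\theta_i$ is the angle between $\nu_i$ and $\hat y$. Summing over the arcs gives $\|f\|=O(1/\Delta+\sqrt{n/\Delta})$, so $\Delta=O(1/n)$. Hence $\hat y$ lies in an annulus of width $O(1/n)$ around the unit circle. The terms with $\theta_i\ge5^\circ$ contribute $O(\sqrt n)$ to $f$, so $f$ is within $5^\circ+o(1)$ of $\hat y$.

When $\mu=1$, the vector $f$ is within $60^\circ+o(1)$ of $-e_1$. When $\mu\le n^{-2}$, it is within $o(1)$ of $e_2$. So, after the last point of the path with $\mu=1$, the point $\hat y$ travels a distance $\Omega(1)$ inside the annulus. It is an affine function of $s$, and a segment inside the annulus has length $O(n^{-1/2})$. □

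Both the predictor and the corrector segments of Algorithm 1 of [15] lie in $\mathcal N_2(1/2)\subset\mathcal N_\infty(1/2)$, as shown in the proof of Lemma 3 there. For $m=\lfloor n/2\rfloor$, that algorithm therefore needs $\Omega(n^{1/2})$ iterations on instances that ours finishes in $n^{1/3}\log^{O(1)}n$ iterations.

## 7 Concluding remarks

The program suggested in [15] asks how far the scaled null space is from uniform at each iteration. Our proof instead bounds the information about $A$ carried by a whole window of iterations. The probabilistic estimates are strong enough to survive every value of that information, which is why $b$ and $c$ may be arbitrary. For the same reason, the iteration bound of Theorem 1 holds with probability at least $1-\exp(-n/2)$ for any distribution of $A$ whose density with respect to the Gaussian one is at most $\exp(n/2)$.

The result has limitations. The starting pair is assumed to be given, and the usual ways of producing one add rows and columns to $A$, which Theorem 1 does not cover. The power of the logarithm is large, and we claim no gain in practice or in total arithmetic work.

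We do not know whether $1/3$ is the best exponent in this model. Each rejection currently costs at least one iteration. If $N$ rejections could be anticipated and handled together in about $\sqrt N$ iterations, the balance would move to $k=\sqrt n$. That would give the exponent $1/4$ anticipated in [15].
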